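# A direct proof of the Jourani–Thibault criterion for metric regularity in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourani and Thibault proved that a partially compactly epi-Lipschitz multivalued mapping with closed graph between Banach spaces is metrically regular at a point where its approximate coderivative has trivial kernel. We give a short, self-contained proof that uses no variational principle, no subdifferential calculus and no dual compactness estimate. The proof also shows that the compact subset of the domain space in their hypothesis need only be bounded.

## 1. Introduction

The theorem of Ljusternik and Graves [6] deduces metric regularity of a $C^1$ mapping from the surjectivity of its derivative at one point. For multivalued mappings between finite-dimensional spaces, the corresponding condition is that the coderivative have trivial kernel (Ioffe [7], Mordukhovich [13]). Jourani and Thibault [11, Theorem 4.3] carried this criterion to arbitrary Banach spaces. They showed that if $F:X\rightrightarrows Y$ has closed graph, is partially compactly epi-Lipschitz at $(x_0,y_0)$, and satisfies

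$$\operatorname{Ker}D^*F(x_0,y_0)=\{0\},\tag{RC}$$

then $F$ is metrically regular at $(x_0,y_0)$.

Their proof starts from a failure of regularity and obtains perturbed minimization problems from an Ekeland-type lemma. Exact penalization and Ioffe's calculus of approximate subdifferentials [8, 9] then produce almost singular normals. A separate estimate [11, Proposition 3.5] is needed to keep the weak-star limit of these normals from vanishing. Later treatments replace the epi-Lipschitz hypothesis by compactness conditions in the dual space; see [10, 12, 15] and, for Asplund spaces, [14]. To our knowledge they all keep the same three ingredients: a variational principle, a sum rule or its equivalent, and a dual compactness argument. We do not address those dual hypotheses here.

The purpose of this paper is to prove the theorem of [11] without these ingredients. The idea is to apply (RC) to *one direction $k\in Y$ at a time*. If one cannot move along the graph approximately in the direction $k$, then a finite-dimensional minimization yields subgradients that all take the same positive value at $k$. Their weak-star limit is therefore automatically nonzero. The epi-Lipschitz hypothesis is used as it stands, to reduce all directions to finitely many, and a geometric series finishes the proof. The only theorems of functional analysis we need are those of Hahn–Banach and Banach–Alaoglu.

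Several parts of the argument have antecedents. The final iteration is that of Graves [6], and deducing regularity from approximate covering at nearby points is familiar from Aubin and Frankowska [1, 5]. The closest primal argument we know is that of Bivas, Krastanov and Ribarska [2, Section 5]. They use a finite net of the compact set, as we do in Proposition 3.3, to prove tangential transversality of two sets when one is compactly epi-Lipschitz and the difference of their Clarke tangent cones is dense. What allows us to work from (RC) instead is Proposition 3.2. It is a partial form of the polarity between tangents and normals (see [9, 16]), and its proof uses the tilting and penalization familiar from mean value inequalities such as [4]. No result of these papers is assumed in our proofs.

## 2. Preliminaries

Let $X$ and $Y$ be real Banach spaces with closed unit balls $B_X$ and $B_Y$. We norm $Z=X\times Y$ by $\|(x,y)\|=\|x\|+\|y\|$. We fix a multivalued mapping $F:X\rightrightarrows Y$ and a point $z_0=(x_0,y_0)$ of its graph $\operatorname{Gr}F$, and put

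$$g(z)=d(z,\operatorname{Gr}F).$$

The function $g$ is nonnegative and $1$-Lipschitz.

For a finite-dimensional subspace $E\subset Z$, let $\partial^-_Eg(z)$ be the set of $z^*\in Z^*$ such that

$$\langle z^*,e\rangle\le\liminf_{\tau\downarrow0}\frac{g(z+\tau e)-g(z)}{\tau}\qquad\text{for all }e\in E.$$

Since $g$ is Lipschitz, this is the Dini subdifferential of the restriction of $g$ to $z+E$, written $\partial^-g_{z+E}(z)$ in [11]. It decreases as $E$ increases.

Ioffe's *approximate subdifferential* $\partial_Ag(z_0)$ consists of the $z^*\in Z^*$ with the following property: for every finite-dimensional $E\subset Z$ there are nets $z_i\to z_0$ and $z_i^*\in\partial^-_Eg(z_i)$ with $z_i^*\to z^*$ weak-star. The *coderivative* is

$$D^*F(x_0,y_0)(y^*)=\{x^*\in X^*:(x^*,-y^*)\in\mathbb R_+\partial_Ag(z_0)\},$$

and its kernel is $\{y^*:0\in D^*F(x_0,y_0)(y^*)\}$. Thus (RC) says that

$$(0,y^*)\in\partial_Ag(z_0)\ \Longrightarrow\ y^*=0.$$

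## 3. Partially compactly epi-Lipschitz mappings and the kernel condition

We work with a slight relaxation of [11, Definition 3.2], which in turn derives from the compactly epi-Lipschitz sets of Borwein and Strojwas [3].

**Definition 3.1.** The mapping $F$ satisfies *condition* (E) at $(x_0,y_0)$ if there are $\gamma>0$, a bounded set $H\subset X$ and a norm-compact set $K\subset Y$ with the following property. Whenever $(x,y)\in\operatorname{Gr}F$, $\|x-x_0\|\le\gamma$, $\|y-y_0\|\le\gamma$, $t\in\,]0,\gamma[$ and $b\in\gamma B_Y$, there is $(h,k)\in H\times K$ with

$$y+t(b+k)\in F(x+th).$$

If $H$ can also be chosen norm-compact, $F$ is *partially compactly epi-Lipschitz* at $(x_0,y_0)$.

The main step is the following consequence of (RC). It involves no compactness assumption on $F$.

**Proposition 3.2.** *Assume* (RC), *and let $k\in Y$ and $\varepsilon>0$. Then there are $c,r>0$ such that, for every $z\in\operatorname{Gr}F$ with $\|z-z_0\|\le r$ and every $t\in\,]0,r]$, some $u\in cB_X$ satisfies*

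$$g(z+t(u,k))<3\varepsilon t.$$

*Proof.* For $k=0$ take $u=0$. Let $k\ne0$ and suppose the assertion fails. Taking $c=n$ and $r=n^{-2}$, we obtain $z_n\in\operatorname{Gr}F$ with $z_n\to z_0$, and $t_n\in\,]0,n^{-2}]$, such that

$$g(z_n+t_n(u,k))\ge3\varepsilon t_n\qquad\text{for all }u\in nB_X.\tag{1}$$

Fix finite-dimensional subspaces $L\subset X$ and $M\subset Y$ with $k\in M$, and write $M=\mathbb Rk\oplus N$. Give $L$ and $N$ inner products $(\cdot\,|\,\cdot)$ whose norms satisfy $|\cdot|\ge\|\cdot\|$. For $u\in L$, $s\le1$ and $v\in N$, put

$$\Phi_n(u,s,v)=\frac{g(z_n+t_n(u,sk+v))}{t_n}+\frac{\varepsilon|u|^2}{n^2}+\frac{|v|^2}{\varepsilon}-\varepsilon s.$$

We have $\Phi_n(0,0,0)=0$. Since $g\ge0$, the inequality $\Phi_n(u,s,v)\le0$ forces

$$0\le s\le1,\qquad|u|\le n,\qquad|v|\le\varepsilon.\tag{2}$$

Hence $\Phi_n$ attains its minimum, which is nonpositive, at a point $(u_n,s_n,v_n)$ satisfying (2). Moreover $s_n<1$, because otherwise (1) and the Lipschitz property of $g$ would give

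$$\Phi_n(u_n,1,v_n)\ge3\varepsilon-\|v_n\|-\varepsilon>0.$$

Put $p_n=z_n+t_n(u_n,s_nk+v_n)$. By (2), $\|p_n-z_n\|\le n^{-2}(n+\|k\|+\varepsilon)$, so $p_n\to z_0$.

Let $e=(u,sk+v)$ be any element of $L\times M$. As $s_n<1$, we may compare the minimum of $\Phi_n$ with its value at $(u_n,s_n,v_n)+\tau t_n^{-1}(u,s,v)$ for small $\tau>0$. This gives

$$\varepsilon s-\frac{2\varepsilon}{n^2}(u_n|u)-\frac2\varepsilon(v_n|v)\ \le\ \liminf_{\tau\downarrow0}\frac{g(p_n+\tau e)-g(p_n)}{\tau}\ \le\ \|e\|.$$

The left-hand side is linear in $e$. By the Hahn–Banach theorem it extends to a functional $(x_n^*,y_n^*)\in Z^*$ of norm at most $1$, and

$$(x_n^*,y_n^*)\in\partial^-_{L\times M}g(p_n),\qquad\langle y_n^*,k\rangle=\varepsilon,\qquad|\langle x_n^*,u\rangle|\le\frac{2\varepsilon}{n}|u|\quad(u\in L).\tag{3}$$

Now let $L$ and $M$ vary. Direct the triples $i=(L,M,\eta)$, where $\eta>0$, by increasing $L$ and $M$ and decreasing $\eta$. For each $i$ choose $n$ so large that $\|p_n-z_0\|\le\eta$ and the restriction of $x_n^*$ to $L$ has norm at most $\eta$. Denote the resulting objects by $p_i,x_i^*,y_i^*$.

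Then $p_i\to z_0$ and $x_i^*\to0$ weak-star. By the Banach–Alaoglu theorem, a subnet of $(y_i^*)$ converges weak-star to some $y^*$. Every finite-dimensional $E\subset Z$ is eventually contained in $L\times M$, so (3) gives

$$(0,y^*)\in\partial_Ag(z_0)\qquad\text{and}\qquad\langle y^*,k\rangle=\varepsilon.$$

This contradicts (RC). $\square$

Condition (E) reaches any nearby target up to an error in $tK$. Proposition 3.2, applied to finitely many directions, removes most of that error.

**Proposition 3.3.** *Assume* (RC) *and* (E). *Then there are $a,\rho>0$ with the following property. If $(x,y)\in\operatorname{Gr}F$ and $w\in Y$ are such that $\|x-x_0\|$, $\|y-y_0\|$ and $\|w-y\|$ are at most $\rho$, then some $(x',y')\in\operatorname{Gr}F$ satisfies*

$$\|x'-x\|\le a\|w-y\|,\qquad\|w-y'\|\le\tfrac12\|w-y\|.$$

*Proof.* Take $\gamma,H,K$ from (E), and let $\mu$ bound the norm on $H\times K$. Put $\varepsilon=\gamma/8$ and cover $K$ by balls $k_j+\varepsilon B_Y$, $j=1,\dots,m$. Choose $c,r$ so that Proposition 3.2 holds with this $\varepsilon$ for each of $-k_1,\dots,-k_m$. Choose $\rho\in\,]0,\gamma]$ with

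$$\rho/\gamma<\min(\gamma,r)\qquad\text{and}\qquad3\rho+\mu\rho/\gamma\le r.$$

Let $x,y,w$ be as in the statement. We may assume $w\ne y$. Condition (E), with $t=\|w-y\|/\gamma$ and $b=(w-y)/t$, gives $(h,k)\in H\times K$ such that

$$z:=(x+th,\,w+tk)\in\operatorname{Gr}F.$$

Here $t\le r$ and $\|z-z_0\|\le3\rho+\mu t\le r$. Pick $j$ with $\|k-k_j\|\le\varepsilon$. Proposition 3.2, applied at $z$ in the direction $-k_j$, gives $u\in cB_X$ and $(x',y')\in\operatorname{Gr}F$ with

$$\|x'-x-t(h+u)\|+\|y'-w-t(k-k_j)\|<3\varepsilon t.$$

Hence $\|w-y'\|\le4\varepsilon t=\frac12\|w-y\|$ and $\|x'-x\|\le(\mu+c+3\varepsilon)t$. Take $a=(\mu+c+3\varepsilon)/\gamma$. $\square$

*Remark.* It matters that $u$ may depend on $z$ and $t$ in Proposition 3.2. For $F(x)=\{\max(x,2x)\}$ on $\mathbb R$, condition (RC) holds at the origin, while the Clarke tangent cone to the graph there is $\{0\}$. So Clarke tangent vectors, as used in [2], cannot take the place of that proposition.

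## 4. Metric regularity

We use the same notion of regularity as [11].

**Definition 4.1.** The mapping $F$ is *metrically regular* at $(x_0,y_0)$ if there are $\kappa\ge0$ and $\delta>0$ such that

$$d(x,F^{-1}(w))\le\kappa\,d(w,F(x))$$

whenever $\|x-x_0\|\le\delta$, $\|w-y_0\|\le\delta$ and $d(w,F(x))\le\delta$. The distance to the empty set is $+\infty$.

**Theorem 4.2.** *Let $X,Y$ be Banach spaces, let $F:X\rightrightarrows Y$ have closed graph, and let $(x_0,y_0)\in\operatorname{Gr}F$. Suppose that $F$ is partially compactly epi-Lipschitz at $(x_0,y_0)$, or more generally satisfies* (E) *there. If $\operatorname{Ker}D^*F(x_0,y_0)=\{0\}$, then $F$ is metrically regular at $(x_0,y_0)$.*

*Proof.* Take $a,\rho$ from Proposition 3.3 and put $\delta=\rho/(3+4a)$. Let $x,w$ be as in Definition 4.1, and take any $y\in F(x)$ with $\sigma:=\|w-y\|\le2\delta$.

Starting from $(x_1,y_1)=(x,y)$, apply Proposition 3.3 repeatedly with the same $w$. This gives points $(x_j,y_j)\in\operatorname{Gr}F$ with

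$$\|w-y_j\|\le2^{1-j}\sigma,\qquad\|x_{j+1}-x_j\|\le2^{1-j}a\sigma.$$

The proposition applies at each stage, since the estimates already obtained give

$$\|x_j-x_0\|\le\delta+2a\sigma\le\rho,\qquad\|y_j-y_0\|\le3\delta\le\rho,\qquad\|w-y_j\|\le2\delta\le\rho.$$

Thus $y_j\to w$, and the Cauchy sequence $(x_j)$ converges to some $\bar x$ with $\|\bar x-x\|\le2a\sigma$. Since the graph is closed, $w\in F(\bar x)$. Therefore $d(x,F^{-1}(w))\le2a\|w-y\|$. Taking the infimum over $y$ proves the theorem with $\kappa=2a$. $\square$

The openness result [11, Corollary 4.4] follows. In the presence of (RC), condition (E) also turns out to be necessary.

**Corollary 4.3.** *Let $F$ have closed graph and satisfy* (RC) *at $(x_0,y_0)$. The following are equivalent:*

(a) *$F$ satisfies* (E) *at $(x_0,y_0)$;*

(b) *$F$ is metrically regular at $(x_0,y_0)$;*

(c) *$F$ is open at a linear rate at $(x_0,y_0)$, that is, there are $\beta,\gamma>0$ such that*
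$$y+t\gamma B_Y\subset F(x+t\beta B_X)$$
*for all $t\in\,]0,\gamma[$ and all $(x,y)\in\operatorname{Gr}F$ with $\|x-x_0\|\le\gamma$ and $\|y-y_0\|\le\gamma$.*

*Proof.* Theorem 4.2 shows that (a) implies (b). Statement (c) is (E) with $H=\beta B_X$ and $K=\{0\}$, so (c) implies (a).

Assume (b), with constants $\kappa,\delta$, and put $\gamma=\min(1,\delta/2)$. Let $x,y,t$ be as in (c), and let $w\in y+t\gamma B_Y$. Then $\|w-y_0\|\le\delta$ and $d(w,F(x))\le t\gamma\le\delta$. Hence $d(x,F^{-1}(w))<(\kappa+1)t$, which gives (c) with $\beta=\kappa+1$. $\square$

*Remark.* Theorem 4.2 applies to strictly more mappings than [11, Theorem 4.3]. Let $F$ be the identity of an infinite-dimensional space $X$. It satisfies (E) with $H=\gamma B_X$ and $K=\{0\}$. It also satisfies (RC): the function $g$ is invariant under translations by vectors $(u,u)$, so $x^*+y^*=0$ for all $(x^*,y^*)\in\partial_Ag(z_0)$. But $F$ is not partially compactly epi-Lipschitz, since that would place $\gamma B_X$ inside the compact set $H-K$.
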